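# Expander supports, cost curvature, and splitting methods for sparse optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The local rate of Douglas–Rachford splitting for quadratically regularized optimal transport is set by the spectral gap of the optimal support. We ask when this support can be an expander, given that the cost is a smooth function of points in $\mathbb R^d$. For non-degenerate costs it is impossible on the line and always possible for $d\ge3$. In the plane it is possible exactly when the cost violates the weak Ma–Trudinger–Wang condition. In particular, the squared distance is the only planar cost $\|x-y\|^\kappa$, $\kappa>1$, that excludes expanders. For this cost we bound the local rate in terms of the sparsity alone, with a sharp exponent and without regularity assumptions on the points or marginals.

## 1. Introduction

Quadratic regularization keeps optimal transport (OT) plans sparse [4], and the resulting problems can be solved at scale by Douglas–Rachford (DR) splitting [16]. Lindbäck and Johansson [15] showed that the final phase of this method is governed by a Friedrichs angle $\theta_F$, which depends only on the bipartite support graph of the solution. For regular supports of density $r$ they proved $\sin^2\theta_F\le r$, and they obtained a stepsize heuristic by treating this bound as an equality. For connected regular supports, that approximation is accurate up to a constant precisely when the support is an expander.

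With an arbitrary cost matrix, any bipartite graph can be the support. In applications, however, $C_{ij}=c(x_i,y_j)$ for two point clouds and a fixed function $c$. This raises a question: *for which $c$ can some choice of points, marginals and regularization make the support an expander?*

We show that the answer is determined by the dimension and, in the plane, by the weak Ma–Trudinger–Wang (MTW) condition from the regularity theory of transport maps. For connected regular supports, our results read as follows.

| Cost | Friedrichs angle |
|---|---|
| $d=1$ | $\sin^2\theta_F=O(r^3)$ on every instance |
| $d=2$, analytic, MTW holds | $\sin^2\theta_F=O(r^2)$ on every instance |
| $d=2$ and MTW fails, or $d\ge3$ | $\sin^2\theta_F\ge r/30$ on arbitrarily sparse instances |

The condition that makes transport maps regular thus also limits the local speed of DR splitting on planar data.

**Related work.** The role of the Friedrichs angle in DR splitting goes back to [1, 14]. For the squared distance and regular densities, the sections of the regularized support are now known to be comparable to balls [8]; see also [5, 9]. This suggests small spectral gaps for fine discretizations of such densities, but it does not cover arbitrary point clouds.

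The MTW condition was introduced in [18, 22]. Loeper [17] proved that it is necessary for the continuity of optimal maps and derived the maximum principle that we use; see also [7, 10]. That principle has been used to control Laguerre cells in semi-discrete OT [11].

Our upper bounds build on the circle packing method of Spielman and Teng [21]. Their eigenvalue bound has been extended to minor-free graphs [3] and to region intersection graphs [12]. Transport supports can contain arbitrarily large complete bipartite graphs, so our task is to extract a planar structure from the optimality conditions. For the squared distance in $d\ge3$, our examples reflect the known fact that arbitrarily many Voronoi cells in $\mathbb R^3$ can be pairwise adjacent [6]. To our knowledge, the planar bounds, the planar expanders and the resulting characterization of the MTW condition are new.

## 2. Splitting methods and geometric costs

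Let $m,n\ge2$, let $p\in\mathbb R^m$ and $q\in\mathbb R^n$ be positive probability vectors, and let $\alpha>0$. We consider

$$\underset{\gamma\ge0,\ \gamma1_n=p,\ \gamma^\top1_m=q}{\text{minimize}}\quad \langle C,\gamma\rangle+\frac\alpha2\|\gamma\|_F^2 .\tag{1}$$

A feasible $\gamma^\star$ is the unique solution if and only if there are potentials $u,v$ with

$$\alpha\gamma^\star_{ij}=[u_i+v_j-C_{ij}]_+ .\tag{2}$$

The support graph $\mathcal G$ has $m$ sources and $n$ targets as nodes, and edge set $E=\{(i,j):u_i+v_j>C_{ij}\}$. We call the solution *non-degenerate* if $u_i+v_j\ne C_{ij}$ for all $i,j$. We work with connected supports. Connectivity is automatic unless a nonempty proper partial sum of $p$ equals one of $q$.

Let $\Delta_1$ and $\Delta_2$ be the largest source and target degrees, and set

$$r=\frac{|E|}{mn},\qquad \bar r=\Big(\frac{\Delta_1\Delta_2}{mn}\Big)^{1/2}.$$

Then $r\le\bar r$, with equality when $\mathcal G$ is biregular. We write $\lambda_2(\mathcal G)$ for the second smallest eigenvalue of the graph Laplacian. An *expander family* is a sequence of regular graphs of fixed degree and growing size with $\lambda_2$ bounded away from zero.

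**Local rates.** Let $T_1$ be the space of matrices supported on $E$, and let $T_2$ be the space of matrices with zero row and column sums. Write the eigenvalues of $P_{T_1}P_{T_2^\perp}$ on $T_1$ as $\sin^2\theta$, with $\theta\in[0,\pi/2]$. These $\theta$ are the principal angles, and $\theta_F$ is the smallest positive one. The next two propositions put the analysis of [15] in the form we need. Proofs are deferred to the appendices.

**Proposition 1** *If $\mathcal G$ is connected, then*

$$\sin^2\theta_F=\min_{f,g}\frac{\sum_{(i,j)\in E}(f_i-g_j)^2}{\sum_{i,j}(f_i-g_j)^2},\tag{3}$$

*where the minimum is over pairs with nonzero denominator. Hence $\lambda_2(\mathcal G)/(m+n)\le\sin^2\theta_F\le r$. If $\mathcal G$ is also $\Delta$-regular and $\sigma_2$ is the second singular value of its biadjacency matrix, then*

$$\sin^2\theta_F=\lambda_2(\mathcal G)/n=r(1-\sigma_2/\Delta).$$

For a non-degenerate solution, the error of DR splitting with constant stepsize $\rho$ is eventually multiplied in each iteration by

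$$M_\beta=P_{T_2}P_{T_1}+P_{T_2^\perp}P_{T_1^\perp}+\beta(P_{T_2^\perp}-P_{T_2})P_{T_1},\qquad\beta=\frac{\rho\alpha}{1+\rho\alpha};$$

see [15, Prop. 2]. The local rate $\zeta(\rho)$ is the largest modulus of an eigenvalue of $M_\beta$ other than $1$.

**Proposition 2** *Let $\mu=\rho\alpha$ and $b=\min\{\mu/2,\ \sin^2\theta_F/\mu\}$. Then*

$$\frac b{1+b}\le1-\zeta(\rho)\le\min\Big\{\sin\theta_F,\ \frac{2\sin^2\theta_F}\mu\Big\}.$$

**Geometric costs.** We use the standard setting of [7, Sec. 2], with smooth costs.

**Definition 3** *Let $X,Y\subset\mathbb R^d$ be open and bounded, and let $c$ be smooth near $\bar X\times\bar Y$. The cost is* admissible *if, for all $y\in\bar Y$ and $x\in\bar X$, the maps $\nabla_yc(\cdot,y)$ on $\bar X$ and $\nabla_xc(x,\cdot)$ on $\bar Y$ are diffeomorphisms onto their images and send $X$ and $Y$ to convex sets.*

*The $c$-segment $[x,x']_y$ is the curve $x(s)$, $s\in[0,1]$, from $x$ to $x'$ along which $\nabla_yc(x(s),y)$ is affine in $s$. We say that it is based at $y$. Segments $[y,y']_x$ are defined symmetrically.*

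*The* weak MTW condition *holds if, whenever $x(s)$ and $y(t)$ are $c$-segments based at $y(0)$ and $x(0)$, respectively, we have at $s=t=0$*

$$\partial_s\partial_t\,c(x(s),y(t))=0\quad\Longrightarrow\quad\partial_s^2\partial_t^2\,c(x(s),y(t))\le0 .$$

On convex domains, the squared distance is admissible and satisfies this condition, and its $c$-segments are straight.

For admissible costs, the weak MTW condition implies *Loeper's maximum principle* ([17]; see [7, Thm. 3.3 and Rem. 3.6]): for all $x,x'\in X$ and $y,y'\in Y$,

$$c(\cdot,y)-c(\cdot,y')\ \text{ attains its maximum over }[x,x']_y\text{ at an endpoint}.\tag{4}$$

The same holds with the two variables exchanged.

An *instance* for $c$ is a problem (1) with $C_{ij}=c(x_i,y_j)$, for distinct $x_1,\dots,x_m\in X$ and distinct $y_1,\dots,y_n\in Y$.

## 3. Curvature characterization of local convergence

Our first main result applies to all point clouds, marginals and regularization parameters.

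**Theorem 4** *Let $d=2$, and let $c$ be admissible and satisfy the weak MTW condition. Every instance with connected support satisfies the following.*

*i) $\sin^2\theta_F\le64\min\{\Delta_1,\Delta_2\}\,\bar r^2$.*

*ii) If $c$ is real analytic near $\bar X\times\bar Y$, then $\sin^2\theta_F\le K\bar r^2$, where $K$ depends only on $c$, $X$ and $Y$. For $c(x,y)=\|x-y\|^2$ one can take $K=640$.*

Connectivity is needed, since a perfect matching has $\sin^2\theta_F=r$ [15]. To prove ii), we draw the edges of $\mathcal G$ as $c$-segments. By (4), two segments can meet only if their edges are close in $\mathcal G$, and a circle packing of the drawing gives a test function for (3).

Conversely, a single point at which the MTW condition fails is enough to produce expanders.

**Theorem 5** *Let $c$ be admissible. Suppose that $d\ge3$, or that $d=2$ and the weak MTW condition fails. For every positive multiple $\Delta$ of $4$ and every integer $l\ge2$, there is an instance with $m=n=2^l\Delta$ and uniform marginals whose solution is non-degenerate, whose support is connected and $\Delta$-regular, and for which*

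$$\sin^2\theta_F\ge r/30,\qquad r=2^{-l}.$$

The two theorems characterize the MTW condition through finite problems.

**Corollary 6** *For an admissible cost with $d=2$, the following are equivalent.*

*a) The weak MTW condition holds.*

*b) For each $\Delta$, the quantity $n\sin\theta_F$ is bounded over all $n\times n$ instances whose support is connected and has degrees at most $\Delta$.*

*c) No expander family consists of supports of instances with uniform marginals.*

Indeed, Theorem 4 i) gives a) ⇒ b), Proposition 1 gives b) ⇒ c), and Theorem 5 gives c) ⇒ a).

The next result treats the line and the power costs. It also shows that the exponent in Theorem 4 ii) is sharp, and that $\bar r$ cannot be replaced by $r$ there.

**Proposition 7**

*i) For an admissible cost with $d=1$, every connected biregular support has $\sin^2\theta_F\le400r^3$.*

*ii) For every $\kappa>1$ with $\kappa\ne2$, the conclusion of Theorem 5 holds for the cost $\|x-y\|^\kappa$ on $\mathbb R^2$.*

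*iii) Every admissible cost with $d=2$ has instances with connected support, arbitrarily small $\bar r$, and $\sin^2\theta_F\ge2\bar r^2/25$.*

*iv) The cost $\|x-y\|^2$ on $\mathbb R^2$ has instances with connected support, arbitrarily small $r$, and $\sin^2\theta_F\ge r/11$. In these instances one source is adjacent to every target.*

**Consequences for stepsizes.** The heuristic of [15] computes the candidate $\rho_h=2\alpha^{-1}\sqrt{r(1-r)}$ and adopts it when it is smaller than a default stepsize. The quality of this candidate differs sharply between the two regimes.

**Corollary 8** *i) In the setting of Theorem 4 ii), $1-\zeta(\rho)\le\sqrt K\,\bar r$ for every $\rho>0$. If $r\le1/2$, then also*

$$1-\zeta(\rho_h)\le\frac{\sqrt2K\bar r^2}{\sqrt r},\qquad\frac{1-\zeta(\rho_h)}{\sup_\rho\,(1-\zeta(\rho))}\le\frac{3\sqrt{2K}\,\bar r}{\sqrt r}.$$

*ii) On the instances of Theorem 5, $1-\zeta(\rho_h)\ge\sqrt r/61$, while $1-\zeta(\rho)\le\sqrt r$ for every $\rho>0$.*

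For example, take the squared distance in the plane and a connected support with $\bar r=O(r)$. Under any constant stepsize, the local rate corresponds to $\Omega(r^{-1})$ iterations per digit of accuracy. Under $\rho_h$ it corresponds to $\Omega(r^{-3/2})$. For every other exponent $\kappa>1$, there are planar instances on which $\rho_h$ achieves $O(r^{-1/2})$.

## 4. Conclusions and outlook

We have determined which admissible costs allow expander supports. In the plane, the obstruction is exactly the weak MTW condition. The proof of Theorem 4 uses only the threshold form of $E$, so the bound on $\theta_F$ also holds for other regularizers whose supports have that form.

Theorem 5 is an existence result. Its instances have tightly clustered points and small $\alpha$, and it makes no claim about typical data. We have not tried to optimize the constants, and we leave open whether Theorem 4 ii) holds without analyticity. On the practical side, the results suggest testing stepsizes of order $\bar r/\alpha$ on planar data.

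## References

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185, 2014.

[2] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

[3] P. Biswal, J. R. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM*, 57, 2010.

[4] M. Blondel, V. Seguy, and A. Rolet. Smooth and sparse optimal transport. In *AISTATS*, 2018.

[5] X. Cheng, L. Koch, and H. Xiao. Global regularity and sparsity for regularised optimal transport. *arXiv:2610.01928*, 2026.

[6] A. K. Dewdney and J. K. Vranch. A convex partition of $R^3$ with applications to Crum's problem and Knuth's post-office problem. *Utilitas Mathematica*, 12, 1977.

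[7] A. Figalli, Y.-H. Kim, and R. J. McCann. Hölder continuity and injectivity of optimal maps. *Archive for Rational Mechanics and Analysis*, 209, 2013. Numbering as in arXiv:1107.1014.

[8] A. González-Sanz and M. Nutz. Geometry and convergence of quadratically regularized optimal transport I. *arXiv:2609.20400*, 2026.

[9] R. S. Gvalani and L. Koch. Sparsity and uniform regularity for regularised optimal transport. *arXiv:2601.05130*, 2026.

[10] Y.-H. Kim and R. J. McCann. Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society*, 12, 2010.

[11] J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21, 2019.

[12] J. R. Lee. Separators in region intersection graphs. In *Innovations in Theoretical Computer Science*, 2017.

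[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[14] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 172, 2017.

[15] J. Lindbäck and M. Johansson. Graph-theoretic perspectives on splitting methods for sparse optimal transport. In *OPT2025: Workshop on Optimization for Machine Learning*, 2025.

[16] J. Lindbäck, Z. Wang, and M. Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. In *NeurIPS*, 2023.

[17] G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Mathematica*, 202, 2009.

[18] X.-N. Ma, N. S. Trudinger, and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Archive for Rational Mechanics and Analysis*, 177, 2005.

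[19] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182, 2015.

[20] M. Plümer. Upper eigenvalue bounds for the Kirchhoff Laplacian on embedded metric graphs. *arXiv:2004.03230*, 2020.

[21] D. A. Spielman and S.-H. Teng. Spectral partitioning works: Planar graphs and finite element meshes. *Linear Algebra and its Applications*, 421, 2007.

[22] N. S. Trudinger and X.-J. Wang. On the second boundary value problem for Monge–Ampère type equations and optimal transportation. *Annali della Scuola Normale Superiore di Pisa*, 8, 2009.

[23] W. T. Tutte. Toward a theory of crossing numbers. *Journal of Combinatorial Theory*, 8, 1970.

## Appendix A. Angles and rates—Proof of Propositions 1 and 2 and Corollary 8

**Proposition 1.** The operators $P_{T_1}P_{T_2^\perp}P_{T_1}$ and $P_{T_2^\perp}P_{T_1}P_{T_2^\perp}$ have the same nonzero eigenvalues. The space $T_2^\perp$ consists of the matrices $(f_i-g_j)_{ij}$. If $\mathcal G$ is connected, such a matrix vanishes on $E$ only if it is zero. The second operator is then positive definite on $T_2^\perp$, and (3) is the Rayleigh formula for its smallest eigenvalue.

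Taking $f=1_m$ and $g=0$ gives $\sin^2\theta_F\le r$. The denominator in (3) is at most the Laplacian form of the complete graph on $m+n$ nodes, which gives the lower bound.

In the regular case, both forms in (3) split over the pairs of constant vectors and the pairs of mean-zero vectors. On the former the quotient is $r$. On the latter it is

$$\frac{\Delta(\|f\|^2+\|g\|^2)-2f^\top Bg}{n(\|f\|^2+\|g\|^2)},$$

where $B$ is the biadjacency matrix. The minimum of this expression is $(\Delta-\sigma_2)/n=\lambda_2(\mathcal G)/n\le r$. ∎

Applying (3) coordinatewise shows that vectors $f_i,g_j$ with $\sum_if_i=0$ satisfy

$$n\sin^2\theta_F\sum_i\|f_i\|^2\le\sum_{(i,j)\in E}\|f_i-g_j\|^2 .\tag{5}$$

**Proposition 2.** On the spaces $T_1\cap T_2$, $T_1\cap T_2^\perp$, $T_1^\perp\cap T_2$ and $T_1^\perp\cap T_2^\perp$, the matrix $M_\beta$ acts as $1-\beta$, $\beta$, $0$ and $1$, respectively. The remaining space splits into invariant planes, one for each principal angle $\theta\in(0,\pi/2)$. By [15, App. C], the characteristic polynomial on such a plane is

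$$\lambda^2-\big(\beta+2(1-\beta)\cos^2\theta\big)\lambda+(1-\beta)\cos^2\theta .$$

Hence the eigenvalues other than $0$ and $1$ are the numbers $1/(1+\tau)$, where $\tau$ is a nonzero root of

$$\tau^2\cos^2\theta-\mu\tau+\sin^2\theta=0\tag{6}$$

for some principal angle $\theta\in[0,\pi/2]$.

If $\theta=0$, then $\tau=\mu$. A non-real root has $\operatorname{Re}\tau=\mu/(2\cos^2\theta)\ge\mu/2$. A real root with $\theta>0$ has $\mu\tau\ge\sin^2\theta\ge\sin^2\theta_F$. Thus $\zeta\le1/(1+b)$.

For the upper bound, let $\theta=\theta_F$. If $\theta=\pi/2$, then $\tau=1/\mu$ and the claim is immediate. Otherwise the roots have product $\tan^2\theta$, so one of them has $|\tau|\le\tan\theta$. By (6), this root also has $\mu|\tau|\le2\sin^2\theta$. Both bounds now follow from $1-\zeta\le|\tau|/(1+|\tau|)$ and $\sin\theta+\cos\theta\ge1$. ∎

**Corollary 8.** For $r\le1/2$ we have $\sqrt{2r}\le\alpha\rho_h\le2\sqrt r$. Proposition 2 therefore gives

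$$1-\zeta(\rho)\le\sin\theta_F,\qquad1-\zeta(\rho_h)\le\sqrt{2/r}\,\sin^2\theta_F,\qquad1-\zeta(\alpha^{-1}\sin\theta_F)\ge\tfrac13\sin\theta_F .$$

Together with Theorem 4 ii), these prove i). For ii), we have $b\ge\sqrt r/60$ at $\rho=\rho_h$, and $\sin\theta_F\le\sqrt r$. ∎

## Appendix B. Planar structure of the support—Proof of Theorem 4

Let $N(\cdot)$ denote neighborhoods in $\mathcal G$. For each target $j$, put $h_j(x)=v_j-c(x,y_j)$, so that $(i,j)\in E$ if and only if $h_j(x_i)>-u_i$. The first two lemmas hold in any dimension, provided that (4) holds.

**Lemma 9** *Let $a,i\in N(j)$. If $h_k\ge h_j$ at some point of $[x_a,x_i]_{y_j}$, then $k\in N(a)\cup N(i)$.*

**Proof** By (4), $h_k-h_j\ge0$ at an endpoint, say $x_a$. Then $h_k(x_a)\ge h_j(x_a)>-u_a$. ∎

**Lemma 10** *Suppose that $\Delta_2\le\Delta_1$. One can choose a source $a(j)\in N(j)$ for each target $j$ so that the curves*

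$$\chi_e=[x_{a(j)},x_i]_{y_j},\qquad e=(i,j)\in E,$$

*have the following property. For each $e$, there are at most $5\Delta_1\Delta_2$ edges $e'$, including $e$, with $\chi_e\cap\chi_{e'}\ne\emptyset$.*

**Proof** We balance the choice of $a(j)$ by the rounding argument of [13]. Consider the polytope of nonnegative matrices $W$ supported on $E$ whose row and column sums are the degrees in $\mathcal G$. It contains the biadjacency matrix, so it has a vertex $W$, and the support of a vertex is a forest. Root each tree at a source.

If the target $j$ has a child, let $a(j)$ be one of its children. Otherwise let $a(j)$ be its parent, in which case $W_{a(j),j}=\deg j$. A source $i$ is then chosen only by its leaf children and possibly by its parent. Hence

$$\sum_{j:\,a(j)=i}\deg j\le\deg i+\Delta_2\le2\Delta_1 .\tag{7}$$

Suppose that $\chi_e$ and $\chi_{e'}$ meet, where $e=(i,j)$ and $e'=(i',j')$. At a common point, either $h_{j'}\ge h_j$ or $h_j\ge h_{j'}$. By Lemma 9, at least one of the following holds:

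$$j'\in N(a(j))\cup N(i),\qquad i'\in N(j),\qquad a(j')\in N(j).$$

For fixed $e$, these cases allow at most $2\Delta_1\Delta_2$, $\Delta_1\Delta_2$ and, by (7), $2\Delta_1\Delta_2$ edges $e'$. ∎

The next lemma is the construction of Spielman and Teng.

**Lemma 11** *Let $\Pi$ be a finite simple planar graph. Let $w_1,\dots,w_m$ be a list of its nodes in which every node occurs fewer than $m/4$ times. Then there are unit vectors $F_w\in\mathbb R^3$ and numbers $R_w>0$ such that*

$$\sum_{i=1}^mF_{w_i}=0,\qquad\sum_wR_w^2\le4,\qquad\|F_w-F_{w'}\|\le R_w+R_{w'}\ \text{ for adjacent }w,w'.$$

**Proof** Koebe's theorem represents the nodes by caps on the unit sphere with disjoint interiors, such that caps of adjacent nodes touch. Each point lies in at most two caps, and hence in fewer than half of the listed caps, counted with multiplicity. Under this condition, a Möbius transformation makes the centers of the listed caps sum to zero ([21]; see [20, Lemma 3.5] for the weighted form). Let $F_w$ be the center of the transformed cap and $R_w$ the Euclidean distance from $F_w$ to its boundary. This cap has area $\pi R_w^2$, and the sphere has area $4\pi$. ∎

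The hypotheses and conclusions of Theorem 4 are symmetric in sources and targets. We may therefore assume $\Delta_1\le\Delta_2$ in part i) and $\Delta_2\le\Delta_1$ in part ii). If $\Delta_2\ge m/4$, then $\sin^2\theta_F\le r\le\Delta_1/n\le4\bar r^2$, which suffices. So we also assume $\Delta_2<m/4$, and in particular $m>4$.

**Proof of i).** Decreasing the $v_j$ slightly leaves $E$ unchanged. After a generic decrease, no two functions $h_j$ agree at a source, and no three agree at a point of any of the finitely many segments $[x_a,x_i]_{y_j}$. Indeed, a tie among $h_k,h_{k'},h_{k''}$ on a segment places $(v_k-v_{k'},v_k-v_{k''})$ in the image of a smooth curve, which is a null set in $\mathbb R^2$.

Define a graph $\Pi$ on the targets by joining $j$ and $k$ if there is a point $z\in X$ at which $h_j$ and $h_k$ both strictly exceed all the other functions. We claim that $\Pi$ is planar. Draw such an edge as $[y_j,y_k]_z$. Consider two edges $jk$ and $j'k'$ with no common node, witnessed by $z$ and $z'$. Choose numbers $\ell,\ell'$ with

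$$h_j(z),h_k(z)>\ell>h_{j'}(z),h_{k'}(z),\qquad h_{j'}(z'),h_{k'}(z')>\ell'>h_j(z'),h_k(z').$$

The function $c(z,\cdot)-c(z',\cdot)+\ell-\ell'$ is negative at $y_j,y_k$ and positive at $y_{j'},y_{k'}$. By (4), it is negative on all of $[y_j,y_k]_z$ and positive on all of $[y_{j'},y_{k'}]_{z'}$. Thus edges without a common node are drawn disjointly. This property survives a small perturbation into general position, and it implies planarity by the Hanani–Tutte theorem [23].

Let $w_i$ be the target $j$ that maximizes $h_j(x_i)$. Then $w_i\in N(i)$, so each target occurs at most $\Delta_2<m/4$ times in the list $w_1,\dots,w_m$. Apply Lemma 11, and put

$$f_i=F_{w_i},\qquad S_i=\sum_{k\in N(i)}R_k .$$

Let $a,i\in N(j)$. The connected set $[x_a,x_i]_{y_j}$ is covered by the closed subsets on which the various $h_k$ are maximal. If two of these subsets meet, their indices are adjacent in $\Pi$, because there are no triple ties. By Lemma 9, the index of every nonempty subset lies in $N(a)\cup N(i)$. Hence a simple path in $\Pi$ joins $w_a$ to $w_i$ inside $N(a)\cup N(i)$, and

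$$\|f_a-f_i\|\le2(S_a+S_i).$$

Set $g_j=f_a$, where $a$ minimizes $S_a$ over $N(j)$. Then $\|f_i-g_j\|\le4S_i$ for every edge $(i,j)$. By Cauchy–Schwarz,

$$\sum_{(i,j)\in E}\|f_i-g_j\|^2\le16\Delta_1\sum_iS_i^2\le16\Delta_1^2\sum_i\sum_{k\in N(i)}R_k^2\le64\Delta_1^2\Delta_2 .$$

The claim follows from (5). ∎

**Proof of ii).** Take the curves of Lemma 10, and let $E'$ be the set of edges $(i,j)$ with $i\ne a(j)$. For $e\in E'$, the curve $\chi_e$ is a smooth embedding of $[0,1]$. Since $\mathcal G$ is connected, every $x_i$ is an endpoint of one of these arcs. We perturb them to

$$\tilde\chi_e(t)=\chi_e(t)+t(1-t)\,\omega_e,\qquad\omega_e\in\mathbb R^2,\quad\|\omega_e\|\le1 .$$

*Intersections of two arcs.* The map $(x,y)\mapsto(\nabla_yc(x,y),y)$ is injective with invertible derivative on the compact set $\bar X\times\bar Y$. It therefore has an analytic inverse near the image of this set. It follows that $[x,x']_y(t)$ is jointly analytic in $(t,x,x',y)$ near $[0,1]\times\bar X^2\times\bar Y$. The sets

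$$Z_{ee'}=\{(t,t')\in[0,1]^2:\tilde\chi_e(t)=\tilde\chi_{e'}(t')\}$$

are thus zero sets in one analytic family. Its parameters are the endpoints, base points and perturbations, and they range over a compact set. Cover this set by finitely many closed boxes on which the family is analytic. By Gabrielov's theorem, the fibers of a bounded subanalytic set under a coordinate projection have a uniformly bounded number of connected components [2, Sec. 3]. So each $Z_{ee'}$ has at most $\nu$ components, where $\nu\ge1$ depends only on $c,X,Y$.

Choose the $\omega_e$ one at a time, small enough that the arcs remain embedded and disjoint arcs remain disjoint. By Sard's theorem, we may also require that $\omega_e$ be a regular value of

$$(t,t')\mapsto\frac{\tilde\chi_{e'}(t')-\chi_e(t)}{t(1-t)},\qquad(t,t')\in(0,1)\times[0,1],$$

for every earlier $e'$. The points of $Z_{ee'}$ with $0<t<1$ are then isolated, and at most two points have $t\in\{0,1\}$. Hence $Z_{ee'}$ is countable, so its components are points. Any two arcs therefore share at most $\nu$ points.

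For the squared distance, generic perturbations place the arcs on pairwise distinct parabolas. By Bézout's theorem, we may then take $\nu=4$.

*The test function.* Let $\Pi$ be the planar graph whose nodes are the sources and the points lying on at least two arcs. Two nodes are adjacent if they are consecutive on an arc. Let $k_w\ge1$ be the number of arcs through the node $w$. Lemma 10 gives

$$\sum_{w\in\tilde\chi_e}(k_w-1)\le\nu(5\Delta_1\Delta_2-1).$$

We have $k_w\le2(k_w-1)$ unless $k_w=1$, which can happen only at the two endpoints of the arc. Consequently,

$$\sum_{w\in\tilde\chi_e}k_w\le10\nu\Delta_1\Delta_2 .$$

Apply Lemma 11 to the list $x_1,\dots,x_m$, and set $f_i=F_{x_i}$ and $g_j=f_{a(j)}$. Edges outside $E'$ have $f_i=g_j$. For $e=(i,j)\in E'$, Cauchy–Schwarz gives

$$\|f_i-g_j\|^2\le4\Big(\sum_{w\in\tilde\chi_e}R_w\Big)^2\le40\nu\Delta_1\Delta_2\sum_{w\in\tilde\chi_e}\frac{R_w^2}{k_w}.$$

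When we sum over $e\in E'$, each node $w$ occurs $k_w$ times. The total is therefore at most $160\nu\Delta_1\Delta_2$, and (5) proves the claim with $K=160\nu$. ∎

## Appendix C. Construction of expander supports—Proof of Theorem 5

The construction uses the model cost

$$c_0\big((s,z),(t,w)\big)=s^2t^2-sw-zt$$

on $\mathbb R^2\times\mathbb R^2$. This is the bilinear cost of $\mathbb R^3$ restricted to two oppositely curved parabolic cylinders. Restrictions to oppositely curved surfaces are known to violate the MTW condition [10, Ex. 2.4].

**Lemma 12** *Let $H$ be a finite simple bipartite graph. One can assign a source in $\mathbb R^2$ to each node of $H$ and a target in $\mathbb R^2$ to each edge of $H$, together with potentials $u,v$, so that every slack $c_0(x_i,y_e)-u_i-v_e$ is nonnegative and vanishes exactly when $i$ is an endpoint of $e$.*

**Proof** Label the nodes on the two sides of $H$ by positive integers $a$ and $b$, respectively. Choose distinct $\varepsilon_a\in(0,1/4)$, and let $s_a=1-\sqrt{1-\varepsilon_a^2}$. For the edge $e=(a,b)$, set

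$$t_e=\frac{2^b}{1+\varepsilon_a},\qquad y_e=(t_e,\,2s_at_e^2),\qquad v_e=-s_a^2t_e^2 .$$

Then $c_0((s,z),y_e)-v_e=t_e^2(s-s_a)^2-zt_e$.

Place the node $a'$ of the first side at $(s_{a'},0)$, with potential $0$. Its slack at $e$ is $t_e^2(s_{a'}-s_a)^2$, which vanishes exactly when $a'=a$.

Place the node $b'$ of the second side at $(1,2^{b'+1})$, with potential $-4^{b'}$. Its slack at $e$ is

$$(1-\varepsilon_a^2)t_e^2-2^{b'+1}t_e+4^{b'}=\big(2^{b'}-2^b\big)\Big(2^{b'}-\frac{1-\varepsilon_a}{1+\varepsilon_a}\,2^b\Big).$$

The fraction lies in $(3/5,1)$. Hence both factors are positive for $b'>b$, both are negative for $b'<b$, and the product vanishes for $b'=b$. ∎

The next lemma finds $c_0$ inside the given cost. It uses the cost-exponential coordinates of [7, Sec. 4]. We write $\equiv$ for equality up to adding a function of the source and a function of the target. Such terms do not change the solution of (1).

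**Lemma 13** *Under the hypotheses of Theorem 5, there are $k\in\{2,4\}$ and maps $\Phi_\delta$ into $X$ and $\Psi_\delta$ into $Y$, defined on any given bounded subset of $\mathbb R^2$ for small $\delta>0$, such that*

$$c(\Phi_\delta(x),\Psi_\delta(y))\equiv\delta^k\big(c_0(x,y)+O(\delta)\big).$$

**Proof** Fix $(\bar x,\bar y)\in X\times Y$. If $d=2$, choose a point where the MTW condition fails. The matrix $A=-\nabla^2_{xy}c(\bar x,\bar y)$ is invertible. Define local coordinates $x(\xi)$ and $y(\eta)$ by

$$\nabla_yc(x(\xi),\bar y)=\nabla_yc(\bar x,\bar y)-A^\top\xi,\qquad\nabla_xc(\bar x,y(\eta))=\nabla_xc(\bar x,\bar y)-A\eta .$$

Both maps have derivative $I$ at the origin, and they send lines through the origin to the $c$-segments based at $\bar y$ and $\bar x$. Put

$$\tilde c(\xi,\eta)=c(x(\xi),y(\eta))-c(x(\xi),\bar y)-c(\bar x,y(\eta))+c(\bar x,\bar y).$$

The function $\tilde c+\xi^\top A\eta$ vanishes together with its gradient on $\{\xi=0\}$ and on $\{\eta=0\}$. Each of its Taylor monomials therefore has degree at least two in $\xi$ and at least two in $\eta$. Thus

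$$\tilde c(\xi,\eta)=-\xi^\top A\eta+Q(\xi,\eta)+O(\|(\xi,\eta)\|^5),\tag{8}$$

where $Q$ is a quadratic form in each argument.

*Case $d=2$.* Failure of the MTW condition gives, after scaling, vectors with $\xi_1^\top A\eta_1=0$ and $Q(\xi_1,\eta_1)=1$. They are nonzero, so we can choose $\xi_2,\eta_2$ with $\xi_1^\top A\eta_2=\xi_2^\top A\eta_1=1$. Substituting

$$\xi=\delta s\,\xi_1+\delta^3z\,\xi_2,\qquad\eta=\delta t\,\eta_1+\delta^3w\,\eta_2$$

into (8) gives $\delta^4c_0+O(\delta^5)$.

*Case $d\ge3$.* Choose $\xi_1,\xi_2,\xi_3$ and $\eta_1,\eta_2,\eta_3$ so that $(\xi_a^\top A\eta_b)_{ab}$ is the identity matrix. Substituting

$$\xi=\delta(s\xi_1+z\xi_2+s^2\xi_3),\qquad\eta=\delta(w\eta_1+t\eta_2-t^2\eta_3)$$

into (8) gives $\delta^2c_0+O(\delta^4)$. ∎

**Lemma 14** *Let $D\ge0$ be an $n\times n$ matrix whose zero set $E$ is a connected $\Delta$-regular bipartite graph. There is $\alpha_0>0$ such that, for every $D'$ sufficiently close to $D$, problem (1) with cost $D'$, uniform marginals and $\alpha=\alpha_0$ has a non-degenerate solution with support $E$.*

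**Proof** Choose $\epsilon>0$ with $D_{ij}\ge2\epsilon$ off $E$, and set $\alpha_0=\epsilon n\Delta$. Let $(u,v)$ be the minimum-norm minimizer of $\sum_{(i,j)\in E}(u_i+v_j-D'_{ij})^2$. It depends linearly on $D'$ and vanishes at $D'=D$. For $D'$ near $D$, the matrix $(\epsilon+u_i+v_j-D'_{ij})$ is therefore positive on $E$ and negative off $E$. By the normal equations, all its row and column sums over $E$ equal $\epsilon\Delta=\alpha_0/n$. Its positive part, divided by $\alpha_0$, is thus feasible and satisfies (2). ∎

**Proof of Theorem 5.** By [19], repeated 2-lifts of $K_{4,4}$ give a simple 4-regular bipartite graph $H$ on $2^{l+1}$ nodes whose second largest adjacency eigenvalue is at most $2\sqrt3$. In particular, $H$ is connected. It has $2^{l+2}$ edges, and its unsigned node–edge incidence matrix $J$ satisfies $JJ^\top=4I+A_H$, where $A_H$ is the adjacency matrix.

Apply Lemma 12 to $H$. Repeat every source $\Delta/2$ times and every target $\Delta/4$ times. This gives $n=2^l\Delta$ sources and equally many targets. The zero set of the slack matrix $D$ has biadjacency matrix $J\otimes(1_{\Delta/2}1_{\Delta/4}^\top)$. It is connected and $\Delta$-regular, and

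$$\frac{\sigma_2}\Delta=\frac{\sigma_2(J)}{\sigma_1(J)}\le\Big(\frac{4+2\sqrt3}8\Big)^{1/2}<\frac{29}{30}.$$

Map this finite configuration into $X$ and $Y$ by Lemma 13. The resulting cost matrix satisfies $C\equiv\delta^kD'$, with $D'\to D$ as $\delta\to0$. Fix $\delta$ so that $D'$ lies in the interior of the neighborhood given by Lemma 14. Then move the points slightly to make them distinct, keeping $D'$ in that neighborhood.

With $\alpha=\delta^k\alpha_0$ and uniform marginals, the solution is non-degenerate and its support is the zero set of $D$. Proposition 1 gives $\sin^2\theta_F\ge r/30$. ∎

## Appendix D. Special cases—Proof of Proposition 7

**i)** For $d=1$, the domains are intervals and $\partial_x\partial_yc$ has constant sign. Hence $c(\cdot,y)-c(\cdot,y')$ is monotone, and (4) holds. By symmetry, assume $\Delta_2\le\Delta_1$. The curves $\chi_e$ of Lemma 10 are now intervals. A source $x_{i'}$ in $\chi_e$ lies on $\chi_{e'}$ for each of the $\Delta_1$ edges $e'$ at $i'$. So $\chi_e$ contains at most $5\Delta_2$ sources.

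Let $f_i$ be the rank of $x_i$ minus $(m+1)/2$, and let $g_j=f_{a(j)}$. Then $|f_i-g_j|\le5\Delta_2$ on $E$, and $\sum_if_i^2=m(m^2-1)/12\ge m^3/16$. By (5),

$$\sin^2\theta_F\le\frac{400\,|E|\,\Delta_2^2}{nm^3}=400r^3 .$$

**ii)** We may take $c(x,y)=\|x-y\|^\kappa/\kappa$. Away from the diagonal, this cost is smooth and has an invertible mixed Hessian. Appendix C uses only these local properties and the failure of the MTW condition at one point, so it suffices to find such a point.

Let $e_1,e_2$ be the standard basis, and define $y(t)$ for $t\in\mathbb R$ by $\nabla_xc(0,y(t))=e_1+te_2$. For any smooth curve $x(s)$ with $x(0)=0$ and $x'(0)=e_1$, we have at $s=0$

$$\partial_sc(x(s),y(t))=1,\qquad\partial_s^2c(x(s),y(t))=\psi(t)+\langle e_1+te_2,x''(0)\rangle,$$

where

$$\psi(t)=e_1^\top\nabla^2_{xx}c(0,y(t))\,e_1=(1+t^2)^{\frac{\kappa-2}{2(\kappa-1)}}\Big(1+\frac{\kappa-2}{1+t^2}\Big).$$

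Thus $\partial_s\partial_tc=0$ at $s=0$ for every $t$, and the MTW condition at $(0,y(t))$ requires $\psi''(t)\le0$. For $\kappa>1$ with $\kappa\ne2$, the function $\psi$ is positive and non-constant on $\mathbb R$. It therefore cannot be concave, and the condition fails for some $t$.

For the last two parts, note that any potentials whose threshold graph has no isolated nodes arise from an instance. One chooses $\alpha$ so that the matrix $\gamma^\star$ in (2) has total mass one, and takes its marginals as $p$ and $q$.

**iii)** Expansion (8) holds at any point for any admissible cost. It gives

$$\tilde c(\delta\xi,\delta A^{-1}\eta)\equiv\tfrac12\delta^2\|\xi-\eta\|^2+O(\delta^4).$$

Let $\xi$ and $\eta$ range over $\{1,\dots,L\}^2$ with $L\ge3$, so that $m=n=L^2$. For small $\delta$, the threshold $3\delta^2/4$ produces the support $\{\|\xi-\eta\|\le1\}$, which has $\bar r=5/n$. Exchanging the source and target labels at the grid points of odd parity identifies this graph with the Cartesian product of the $L\times L$ grid and a single edge. Hence $\lambda_2=4\sin^2(\pi/(2L))\ge4/n$. Proposition 1 gives $\sin^2\theta_F\ge2/n^2=2\bar r^2/25$.

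**iv)** Place a source and a target at each $n$th root of unity, and one more source at the origin. Take $v=0$, give the central source potential $2$, and give the other sources a small positive potential. The support is a tree consisting of $n$ paths of length two attached to the central source, and $r=2/(n+1)$.

Deleting the central row and column of the Laplacian leaves $n$ blocks with eigenvalues $(3\pm\sqrt5)/2$. By interlacing, $\lambda_2\ge(3-\sqrt5)/2$. Proposition 1 then gives

$$\sin^2\theta_F\ge\frac{3-\sqrt5}{2(2n+1)}\ge\frac r{11}.\qquad∎$$
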